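# Optimal Regularity of Fluxes and Flows in Beckmann's Parametric Transport Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parametric transport, the source and target densities depend on a parameter $\theta$. We determine how regular flux fields and transport maps can be if the densities are positive, $C^\beta$ in $\theta$ and $C^s$ in the data variable. The results hold for all non-integer $\beta,s>0$ on bounded regular domains in dimension $d\ge2$. We construct a flow whose maps are $C^{s+1}$ in the data and $C^{\min\{\beta,s+1\}}$ in $\theta$. Their Jacobians have Hölder order $\min\{\beta,s,\beta s\}$ in $\theta$. An extra factor $\log(1/r)/\log\log(1/r)$ enters the modulus of continuity exactly when this minimum equals $\beta$. Examples show that no family of invertible transport maps does better in any of these respects. The gradient of Beckmann's flux loses a full logarithm, while flux fields arbitrarily close to it lose only the smaller factor. For jointly $C^{k,\alpha}$ densities, these results replace the order $\lfloor k/2\rfloor+\alpha$ of Gottschalk and Riedlinger by the optimal orders and remove their convexity assumption.

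## 1. Introduction

A conditional generative model has to provide one transport map for every prompt $\theta$. Approximation rates for such models depend on the smoothness of the maps, or of the vector fields generating them, in both the prompt and the data [3]. Likelihood-based training also evaluates the Jacobian of the map. One would therefore like to know how much smoothness these objects can inherit from the densities.

Beckmann's problem with quadratic cost gives a natural construction. Its solution is the gradient of a Neumann potential, and division by the interpolated density yields the vector field of Moser's flow [16]. Gottschalk and Riedlinger [12] analyze this construction with Schauder estimates. Their parametric theorem [12, Theorem 4.5] assumes jointly $C^{k,\alpha}$ densities, $k\geq1$, on a convex domain. It gives a flux and a vector field that are jointly $C^{\lfloor k/2\rfloor,\alpha}$ and, for $k\ge2$, flow maps of this class in the data variable.

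More is known in two directions. Jost, Matveev, Portegies and Rodrigues [13, Proposition 2.1] show that Moser's map is jointly $C^k$ for jointly $C^k$ densities, so at integer orders no derivative need be lost. Without parameters, Dacorogna and Moser [9] construct maps that gain a derivative. Such gains have also been obtained by iteration and by diffusion [2, 19, 21]. Duca and Joly [10, Theorem 4.1] give a time-dependent version of [9] for densities that form a differentiable curve in a Hölder space. Like the Banach-valued hypotheses in [12], this requires mixed regularity which joint Hölder regularity of the same order does not provide.

In this work we assume only that the densities are $C^\beta$ in $\theta$ and $C^s$ in $x$, each uniformly in the other variable. The jointly Hölder case is $\beta=s$. Our main result, Theorem 5.1, gives a flow $\Phi$ which is
$$C^{s+1}\text{ in }x\qquad\text{and}\qquad C^{\min\{\beta,\,s+1\}}\text{ in }\theta .$$
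For its Jacobian there are three regimes.

| | Range | Regularity of $\nabla\Phi$ in $\theta$ |
|---|---|---|
| (a) | $s>1$ and $\beta\le s$ | $C^\beta$ up to the factor $\log(1/r)/\log\log(1/r)$ |
| (b) | $\beta>\max\{1,s\}$ | $C^s$ |
| (c) | $\beta<1$ and $s<1$ | $C^{\beta s}$ |

Theorems 6.1 and 6.3 show that all exponents, and the factor in (a), are optimal among invertible transport maps, whether or not these come from flows. In particular, roughness in the data limits smoothness in the prompt, even if the densities are affine in the prompt. The optimal flow is different from Beckmann's. It follows another probability path, and its flux depends nonlinearly on the densities. The exact regularity of Beckmann's own flux is given by Theorems 3.2 and 6.3.

Several ideas come from earlier work. Transport through smoothed densities is in the spirit of [2, 19]. Integrating in time before taking the supremum over scales is due to Chemin and Lerner [6]. The loss in (a) originates in the failure of Lipschitz solvability of $\nabla\cdot v=f$ for bounded $f$ [4, 15]. This is a dual form of Ornstein's non-inequality [18]; see [14] for quantitative lower bounds. We need two quantitative estimates of this kind as tools, Proposition 4.3 and Lemma 6.2, and prove both. The first adds almost orthogonal increments, as in Nash's iteration [17], within a nonlinear frequency-by-frequency construction in the spirit of [4]. The second adapts the nested patterns of [5, 15] and the laminates of [7].

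Section 2 relates the regularity of vector fields to that of their flows. Section 3 treats Beckmann's flux, and Section 4 constructs more regular flux fields. The main theorem is proved in Section 5 and its optimality in Section 6. Section 7 concludes.

**Notation.** We write $\nabla$, $\overline\nabla$ and $\partial$ for derivatives in $x$, in $\theta$ and in all variables, with $(\nabla v)_{ij}=\partial_jv_i$. Matrices carry the Frobenius product $A:B$ and its norm. For non-integer $\sigma>0$ we put $C^\sigma=C^{\lfloor\sigma\rfloor,\sigma-\lfloor\sigma\rfloor}$. The spectrum of a bounded function is the support of its Fourier transform, and $\vartheta,\zeta$ are the frequencies dual to $\theta,x$. For $0<r\le1$ let
$$L(r)=\log(e^e+1/r),\qquad L_*(r)=L(r)/\log L(r).$$
Constants in $\lesssim$ may depend on the domains, the exponents and the bounds on the densities. They never depend on $r$ or on summation indices.

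## 2. Parametric Transport Maps and Flows

Let $d\ge2$, $q\ge1$, and let $\beta,s>0$ be non-integers. Write $k=\lfloor s\rfloor$, $\alpha=s-k$ and $l=\lfloor\beta\rfloor$. For domains $\Theta\subset\mathbb R^q$ and $\Omega\subset\mathbb R^d$ put $D=\overline\Theta\times\overline\Omega$. Let $\mathcal H^{\beta,s}$ be the space of continuous functions on $D$ with finite norm
$$\|f\|_{\beta,s}=\sup_x\|f(\cdot,x)\|_{C^\beta(\overline\Theta)}+\sup_\theta\|f(\theta,\cdot)\|_{C^s(\overline\Omega)}.$$

**Assumptions 2.1.**

- A1) $\Omega$ and $\Theta$ are bounded, open and connected. The boundary of $\Omega$ is $C^{s+2}$, and that of $\Theta$ is Lipschitz.
- A2) For each $\theta$, the measures $\nu_\theta,\mu_\theta$ have probability densities $\rho_\nu(\theta,\cdot),\rho_\mu(\theta,\cdot)\ge\kappa>0$ on $\Omega$.
- A3) $\rho_\nu,\rho_\mu\in\mathcal H^{\beta,s}$.

These assumptions hold throughout. A vector field $v$ is *tangential* if $v\cdot\eta=0$ on $\partial\Omega$, where $\eta$ is the outward normal. A *flux field* is a tangential field with $\nabla\cdot v=\rho_\nu-\rho_\mu$. A *transport family* is a continuous map $T:D\to\overline\Omega$ such that each $T_\theta=T(\theta,\cdot)$ is a homeomorphism of $\overline\Omega$ with $(T_\theta)_*\nu_\theta=\mu_\theta$. If $T_\theta$ is $C^1$, then
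$$\rho_\mu(\theta,T_\theta)\,|\det\nabla T_\theta|=\rho_\nu(\theta,\cdot),\tag{2.1}$$
so $T_\theta$ is a diffeomorphism.

### 2.1. Separate and Joint Hölder Regularity

We use the standard calculus of Hölder functions on Lipschitz domains [8, Chapter 16]. By interpolation, the parameter derivatives of $f\in\mathcal H^{\beta,s}$ up to order $l$ are jointly continuous. Thus $f\in C^\beta(\overline\Theta;C^0(\overline\Omega))$. The product estimate in each variable gives
$$\|fg\|_{\beta,s}\lesssim\|f\|_{\beta,s}\|g\|_\infty+\|f\|_\infty\|g\|_{\beta,s}.\tag{2.2}$$

We will measure Hölder continuity one scale at a time. Let $\operatorname{osc}(g;r)=\sup_{|z-z'|\le r}|g(z)-g(z')|$. For non-integer $\sigma>0$, $m=\lfloor\sigma\rfloor$ and $0<r\le1$, put
$$|g|_{\sigma,r}=\|g\|_{C^m}+r^{m-\sigma}\operatorname{osc}(\partial^mg;r).$$
The supremum over $r$ is equivalent to the $C^\sigma$ norm. For functions of $(\theta,x)$ this notation refers to both variables, and we also put
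$$|g|^x_{\sigma,r}=\sup_\theta|g(\theta,\cdot)|_{\sigma,r},\qquad |g|^\theta_{\sigma,r}=\sup_x|g(\cdot,x)|_{\sigma,r}.$$

In our domains, any two points are joined by a path of length comparable to their distance. Hence $\operatorname{osc}(g;Cr)\lesssim\operatorname{osc}(g;r)\lesssim r\|g\|_{C^1}$. With the product and chain rules this gives
$$|gh|_{\sigma,r}\lesssim|g|_{\sigma,r}\|h\|_{C^m}+\|g\|_{C^m}|h|_{\sigma,r},\tag{2.3}$$
$$|g\circ\Psi|_{\sigma,r}\le C\big(\|\Psi\|_{C^{\max\{m,1\}}}\big)\,|g|_{\sigma,r}\,(1+|\Psi|_{\sigma,r}),\tag{2.4}$$
$$|g|_{\tau,r}\lesssim r^{\sigma-\tau}|g|_{\sigma,r}+|g|_{\sigma,1}\qquad(0<\tau\le\sigma,\ \tau\notin\mathbb N).\tag{2.5}$$

If $g$ has spectrum in the centered ball of radius $4\lambda$, $\lambda\ge1$, Bernstein's inequality gives
$$|g|_{\sigma,r}\lesssim\lambda^\sigma\epsilon_\sigma(\lambda,r)\|g\|_\infty,\qquad \epsilon_\sigma(\lambda,r)=\lambda^{m-\sigma}+(\lambda r)^{m-\sigma}\min\{1,\lambda r\}.\tag{2.6}$$
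For fixed $c>1$, summation of geometric series shows that
$$\sum_{n\ge0}\epsilon_\sigma(c^n,r)\lesssim1,\qquad\sum_{n\ge0}\epsilon_\sigma(c^n,r)L_*(c^{-n})\lesssim L_*(r).\tag{2.7}$$
The second bound uses $L_*(1/\lambda)\le L_*(r)+\log^+(\lambda r)$.

Fix an even $\chi\in C_c^\infty((-2,2))$ which equals $1$ near $[-1,1]$. Let $S_a$ and $\overline S_a$ be the Fourier multipliers with symbols $\chi(2^{-a}|\zeta|)$ and $\chi(2^{-a}|\vartheta|)$. Put $P_j=S_j-S_{j-1}$ and $\lambda_n=2^{ns/\beta}$. Part (ii) below is a version, at one scale, of the classical fact that separate Hölder regularity implies joint regularity.

**Lemma 2.2.**

(i) *Every $g\in\mathcal H^{\beta,s}$ has an extension $g=\sum_{n\ge0}F_n$ to $\mathbb R^{q+d}$, where $F_n$ has spectrum in $\{|\vartheta|\le\lambda_n,\ |\zeta|\le2^n\}$ and $\|F_n\|_\infty\lesssim2^{-ns}\|g\|_{\beta,s}$. The extension has comparable norm.*

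(ii) *For continuous $g$ on $D$ and non-integer $\sigma>0$,*
$$|g|_{\sigma,r}\lesssim\sum_{n\ge0}\epsilon_\sigma(2^n,r)\big(|g|^x_{\sigma,2^{-n}}+|g|^\theta_{\sigma,2^{-n}}\big)$$
*whenever the right-hand side is finite. In particular, $\mathcal H^{\sigma,\sigma}=C^\sigma(D)$.*

*Proof.* Stein's extension operators for $\Omega$ and $\Theta$ are linear and bounded on $C^j$ for every $j\ge0$; see [20, Chapter VI] and [8, Chapter 16]. They act on different variables and commute. Extend $g$ by applying both.

Fix $\theta$ and $r$. Mollify at a scale comparable to $r$, using kernels supported in interior cones, and glue with a fixed partition of unity. This splits $g(\theta,\cdot)=g_0+g_1$ on $\overline\Omega$, with
$$\|g_0\|_{C^k}+r\|g_1\|_{C^{k+1}}\lesssim r^\alpha|g|^x_{s,r}.$$
The moments of positive order of the kernel of $S_a$ vanish. So $\|(1-S_a)h\|_\infty\lesssim2^{-aj}\|h\|_{C^j}$ for $j=k,k+1$. It follows that
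$$\|(1-S_a)g\|_\infty\lesssim r^s|g|^x_{s,r}\qquad\text{if }2^{-a}\lesssim r.$$
The same argument applies in $\theta$.

Put $U_n=S_{n-1}\overline S_{ns/\beta-1}$, $F_0=U_0g$ and $F_n=(U_n-U_{n-1})g$. Then
$$\|F_n\|_\infty\lesssim2^{-ns}\big(|g|^x_{s,2^{-n}}+|g|^\theta_{\beta,1/\lambda_n}\big).$$
Together with (2.6) and (2.7) in each variable, this proves (i). Only the Lipschitz regularity of the boundaries was used, so we may replace both exponents by $\sigma$. Then (2.6) in all variables gives (ii). ∎

### 2.2. Regularity of Flow Maps

**Lemma 2.3.** *Let $\sigma>1$ be a non-integer. Let $X_t$ be a vector field on $\overline\Omega$ or on $D$ whose flow $\Psi_t$ preserves this set. If $\sup_r\int_0^1|X_t|_{\sigma,r}\,dt\le A$, then $\|\Psi_t\|_{C^\sigma}\le C(A)$.*

*Proof.* The field is integrable in time with values in $C^{\lfloor\sigma\rfloor}$. Differentiable dependence on initial values bounds $\Psi_t$ in that space. By (2.4),
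$$|\Psi_t|_{\sigma,r}\le C+C\int_0^t|X_{t'}|_{\sigma,r}\big(1+|\Psi_{t'}|_{\sigma,r}\big)\,dt'.$$
Apply Gronwall's lemma for fixed $r$, then take the supremum over $r$. ∎

**Proposition 2.4.** *Let $\xi$ be continuous on $[0,1]\times D$ and tangential. Suppose that for all $0<r\le1$,*
$$\int_0^1\Big(\|\xi_t\|_{\beta,s}+|\nabla\xi_t|^x_{s,r}+\frac{|\nabla\xi_t|^\theta_{\beta,r}}{L_*(r)}\Big)dt\lesssim1.\tag{2.8}$$
*Then the flow map $\Phi$ between any two times is a diffeomorphism of $\overline\Omega$ for each $\theta$, and $\|\Phi\|_{\min\{\beta,s+1\},\,s+1}\lesssim1$. In the regimes (a), (b) and (c) of the introduction we have, respectively,*
$$|\nabla\Phi|_{\beta,r}\lesssim L_*(r),\qquad\|\nabla\Phi\|_{C^s(D)}\lesssim1,\qquad\|\nabla\Phi\|_{\beta s,\,s}\lesssim1.$$

*Proof.* The hypothesis survives restriction and reversal of time, so it suffices to consider the flow $\Phi_t$ starting at time $0$. The field is tangential and its spatial $C^1$ norm is integrable. Hence the flow consists of diffeomorphisms of $\overline\Omega$. Lemma 2.3 bounds them in $C^{s+1}$, uniformly in $\theta$. The Jacobian $Y_t=\nabla\Phi_t$ solves
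$$Y_t=I+\int_0^tB_{t'}Y_{t'}\,dt',\qquad B_t(\theta,x)=\nabla\xi_t(\theta,\Phi_t(\theta,x)).\tag{2.9}$$

*The case $\beta>1$.* Put $\beta'=\min\{\beta,s+1\}$ and $\sigma=\min\{\beta,s\}$. Let $\ell=L_*$ if $\beta\le s$, and $\ell=1$ otherwise. If $\beta>s$, then $r^{\beta-s}L_*(r)$ is bounded. So in both cases (2.8), (2.5), Lemma 2.2(ii) and (2.7) give
$$\int_0^1|\xi_t|_{\beta',r}\,dt\lesssim1,\qquad\int_0^1|\nabla\xi_t|_{\sigma,r}\,dt\lesssim\ell(r).$$
Lemma 2.3, applied to the field $(0,\xi_t)$ on $D$, bounds $\Phi_t$ in $C^{\beta'}(D)$. As $\sigma\le\beta'$, (2.4) yields $\int_0^1|B_t|_{\sigma,r}\,dt\lesssim\ell(r)$.

Taking $r=1$ and iterating (2.9) bounds $Y_t$ in $C^{\lfloor\sigma\rfloor}(D)$. Now (2.3) gives
$$|Y_t|_{\sigma,r}\lesssim\ell(r)+\int_0^t\|B_{t'}\|_{C^{\lfloor\sigma\rfloor}}|Y_{t'}|_{\sigma,r}\,dt'.$$
By Gronwall's lemma, $|Y_t|_{\sigma,r}\lesssim\ell(r)$.

*The case $\beta<1$.* Let $|\theta-\theta'|\le r$. Gronwall's lemma gives $|\Phi_t(\theta,x)-\Phi_t(\theta',x)|\lesssim r^\beta$. Using (2.8) at scale $r$ in the parameter and at scale $r^\beta$ in space, we get
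$$\int_0^1\|B_t(\theta,\cdot)-B_t(\theta',\cdot)\|_\infty\,dt\lesssim r^\beta L_*(r)+r^{\beta\min\{1,s\}}.$$
By (2.9), the same bound holds for $Y_t(\theta,\cdot)-Y_t(\theta',\cdot)$. Up to a constant, the first term dominates if $s>1$ and the second if $s<1$. Together with the spatial bound, this proves the remaining claims. ∎

## 3. Beckmann's Problem

Beckmann's problem asks for the flux field which minimizes $\frac12\int_\Omega|w|^2dx$ for each $\theta$. For a function $h$ on $\Omega$, let $h_\Omega$ be its mean and define
$$\mathcal Nh=\nabla u,\qquad\Delta u=h-h_\Omega\ \text{ in }\Omega,\qquad\nabla u\cdot\eta=0\ \text{ on }\partial\Omega.$$
Gradients are $L^2$-orthogonal to tangential divergence-free fields. The minimizer is therefore $w=\mathcal N(\rho_\nu-\rho_\mu)$, as in [12].

### 3.1. Estimates for the Potential

We use the Schauder and $W^{2,p}$ estimates for the Neumann problem [1, 11], the latter combined with Morrey's embedding:
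$$\|\mathcal Nh\|_{C^{\sigma+1}}\lesssim\|h\|_{C^\sigma}\quad(0<\sigma\le s,\ \sigma\notin\mathbb N),\qquad\|\mathcal Nh\|_{C^{1/2}}\lesssim\|h\|_{L^{2d}}.\tag{3.1}$$
In particular, $\mathcal N$ is bounded on $C^0$, and $\|\nabla\mathcal Nh\|_\infty\lesssim\|h\|_\infty^{1-\alpha}\|h\|_{C^1}^\alpha$. Applying these bounds to parameter derivatives and their increments gives
$$\|\mathcal Nh\|_{\beta,s+1}\lesssim\|h\|_{\beta,s},\qquad\|\nabla\mathcal Nh\|_{\beta,s}\lesssim\|h\|_{\beta,s}^{1-\alpha}\big(\|h\|_{\beta,s}+\|\nabla h\|_{\beta,s}\big)^\alpha.\tag{3.2}$$
We also need a logarithmic estimate of a familiar type.

**Lemma 3.1.** *Fix $0<\varepsilon\le\alpha$. For $0<r\le1$,*
$$\|\nabla\mathcal Nh\|_\infty\lesssim L(r)\|h\|_\infty+r\|h\|_{C^\varepsilon}.$$

*Proof.* Fix $x_0\in\Omega$. Since $\mathcal N$ annihilates constants, we may assume $h(x_0)=0$. Put $\chi_j=\chi(2^j|x-x_0|)$. Choose $j_0\le0$, depending only on $\Omega$, with $\chi_{j_0}=1$ on $\Omega$. For $J=\lceil(2/\varepsilon)\log_2(1/r)\rceil$, write
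$$h=\chi_Jh+\sum_{j_0\le j<J}h_j,\qquad h_j=(\chi_j-\chi_{j+1})h.$$
We have $\|\chi_Jh\|_{C^{\varepsilon/2}}\lesssim r\|h\|_{C^\varepsilon}$, so (3.1) handles the first term. It remains to prove $|\nabla\mathcal Nh_j(x_0)|\lesssim\|h\|_\infty$.

Normalize $\|h\|_\infty=1$ and put $\delta=2^{-j-1}$. Then $h_j$ vanishes on $B=B(x_0,\delta)$, and $\|h_j\|_{L^{2d}}\lesssim\delta^{1/2}$. Write $\mathcal Nh_j=\nabla u$, and let $U$ be $u$ minus its first-order Taylor polynomial at $x_0$.

By (3.1), $|\nabla U|\lesssim\delta$ and $|U|\lesssim\delta^2$ on $B\cap\overline\Omega$. On this set $\Delta U$ is a bounded constant. On $B\cap\partial\Omega$, the datum $\nabla U\cdot\eta=-\nabla u(x_0)\cdot\eta$ is $O(\delta)$ in the supremum norm and $O(1)$ in $C^{1+\alpha}$. The local Schauder estimate [11, Section 6.7], applied to $\delta^{-2}U(x_0+\delta\,\cdot)$, gives $|\nabla^2U(x_0)|\lesssim1$. ∎

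### 3.2. Regular Solutions to the Parametric Beckmann Problem

Part (ii) of the next theorem is the Hölder counterpart of [13, Proposition 2.1].

**Theorem 3.2 (Regularity of the Beckmann flux).** *Let $f=\rho_\nu-\rho_\mu$ and $w=\mathcal Nf$.*

(i) *We have $\|w\|_{\beta,s+1}\lesssim\|f\|_{\beta,s}$ and $|\nabla w|^\theta_{\beta,r}\lesssim L(r)\|f\|_{\beta,s}$.*

(ii) *If $\beta=s$, then $w\in C^s(D)$ and $\xi=w/((1-t)\rho_\nu+t\rho_\mu)\in C^s([0,1]\times D)$. If also $s>1$, the flow maps of $\xi$ lie in $C^s(D)$, and the end point is a transport family.*

*Proof.* (i) The first bound is (3.2). In the decomposition of $f$ from Lemma 2.2,
$$\|F_n\|_{C^l(\overline\Theta;C^\varepsilon(\overline\Omega))}\lesssim\lambda_n^{l-\beta}2^{n\varepsilon}\|f\|_{\beta,s}.$$
This is summable for small $\varepsilon>0$. By (3.1), $\nabla w\in C^l(\overline\Theta;C^0(\overline\Omega))$ and $\overline\nabla^l\nabla w=\nabla\mathcal N\overline\nabla^lf$. For $|\theta-\theta'|\le r$, apply Lemma 3.1 to $h=\overline\nabla^lf(\theta,\cdot)-\overline\nabla^lf(\theta',\cdot)$. Since $\|h\|_\infty\lesssim r^{\beta-l}\|f\|_{\beta,s}$, the second bound follows.

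(ii) The regularity follows from (i), Lemma 2.2(ii) and Lemma 2.3. The linear interpolation $\rho_t$ satisfies $\partial_t\rho_t+\nabla\cdot(\rho_t\xi_t)=0$, so Liouville's formula gives the transport property. ∎

## 4. Flux Fields of Optimal Regularity

The factor $L(r)$ above counts the dyadic scales between $r$ and $1$. We now use the freedom to add divergence-free fields to reduce the total contribution of $N$ scales to $N/\log N$.

### 4.1. The Divergence Equation with Band-Limited Data

In the next two lemmas, $\Lambda\ge2$ and $g$ is a function on $\mathbb R^d$ with $\|g\|_\infty\le1$ and spectrum in $\{1\le|\zeta|\le\Lambda\}$. Constants depend only on $d$.

**Lemma 4.1.** *There is an integer $p=p(d)\geq1$ with the following property. For every $E\in\mathbb R^{d\times d}$ there is a field $v$, with spectrum contained in that of $g$, such that*
$$\nabla\cdot v=g,\qquad\|v\|_{C^1}\lesssim\Lambda^p,\qquad\|E:\nabla v\|_\infty\lesssim|E|.$$

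*Proof.* The statement is invariant under orthogonal changes of coordinates. By the real Schur form, we may take $E$ block lower triangular. Its diagonal blocks have size one, or size two with non-real eigenvalues.

Consider a block of size two with indices $i,i+1$. A rotation makes its diagonal entries equal, and its off-diagonal entries then have opposite signs. After possibly exchanging the two coordinates,
$$E_{ii}=E_{i+1,i+1},\qquad E_{i,i+1}=-\tau_iE_{i+1,i},\qquad0<\tau_i\le1.\tag{4.1}$$
If $i$ is not the first index of such a block, put $\tau_i=0$. In that case $E_{ij}=0$ for all $j>i$, and terms containing $\tau_i$ are omitted below.

Let $0<\delta_1\le\dots\le\delta_d=1/(4\sqrt d)$, to be chosen, and let $M_i$ have symbol $\chi(\zeta_i/\delta_i)$. As $M_1\cdots M_dg=0$,
$$g=\sum_{i=1}^dg_i,\qquad g_i=(1-M_i)M_{i-1}\cdots M_1g,\qquad\|g_i\|_\infty\lesssim1.$$
On the spectrum of $g_i$ we have $|\zeta_i|\ge\delta_i$, and $|\zeta_j|\le2\delta_j$ for $j<i$. Define
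$$u_i=(\partial_i^2+\tau_i\partial_{i+1}^2)^{-1}g_i,\qquad v^{(i)}=\partial_iu_i\,e_i+\tau_i\,\partial_{i+1}u_i\,e_{i+1}.$$
Then $\nabla\cdot v^{(i)}=g_i$.

We may multiply the symbol of $g_i\mapsto v^{(i)}$ by $(1-\chi(4\zeta_i/\delta_i))\chi(|\zeta|/\Lambda)$. The resulting symbol is supported in a ball of radius $2\Lambda$. Its derivatives up to order $d+1$ are bounded by a fixed power of $\Lambda/\delta_i$, uniformly in $\tau_i\in[0,1]$. This bounds the $L^1$ norm of its kernel, so
$$\|v^{(i)}\|_\infty\lesssim(\Lambda/\delta_i)^{p_0}$$
for some $p_0=p_0(d)\ge1$. Choose recursively $\delta_{i-1}=(\delta_i/\Lambda)^{p_0}$. Bernstein's inequality in $x_j$ then gives $\|\partial_jv^{(i)}\|_\infty\lesssim1$ for $j<i$.

By triangularity and (4.1),
$$E:\nabla v^{(i)}=E_{ii}g_i+\sum_{j<i}\sum_aE_{aj}\,\partial_jv^{(i)}_a=O(|E|).$$
Finally, $1/\delta_1$ is bounded by a constant times a fixed power of $\Lambda$. So $v=\sum_iv^{(i)}$ has all the stated properties. ∎

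**Lemma 4.2.** *Let $G$ be a bounded $C^1$ matrix field with bounded gradient. There is a bounded field $v$, with spectrum within distance $1/2$ of that of $g$, such that*
$$\nabla\cdot v=g,\qquad\|\nabla v\|_\infty\lesssim\Lambda^p,\qquad\|G:\nabla v\|_\infty\lesssim\|G\|_\infty+\Lambda^{2p+1}\|\nabla G\|_\infty.$$

*Proof.* Let $\phi$ be a real Schwartz function with integral $1$ and spectrum in the unit ball. Put $\delta=\Lambda^{-p-1}$ and $\phi_n(x)=\phi(\delta x-n)$ for $n\in\mathbb Z^d$. Poisson summation gives $\sum_n\phi_n=1$.

Let $v_n$ be the field of Lemma 4.1 for $E=G(n/\delta)$, and put
$$H=\sum_nv_n\otimes\nabla\phi_n,\qquad v=\sum_n\phi_nv_n-\nabla\Delta^{-1}\operatorname{tr}H.$$
Both sums have spectrum within distance $\delta$ of that of $g$, and $\nabla\cdot v=g$. We have $\|H\|_\infty\lesssim\Lambda^{-1}$, and the spectrum of $H$ meets $O(\log\Lambda)$ dyadic annuli. Hence $\|\nabla^2\Delta^{-1}\operatorname{tr}H\|_\infty\lesssim1$ and
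$$\nabla v=\sum_n\phi_n\nabla v_n+O(1).$$
Moreover,
$$|G(x):\nabla v_n(x)|\lesssim\|G\|_\infty+\delta^{-1}|\delta x-n|\,\|\nabla G\|_\infty\Lambda^p.$$
Both estimates now follow from the rapid decay of $\phi$. ∎

**Proposition 4.3.** *Let $N\ge2$, $\lambda>0$ and $0<a\le b\le2^Na$. Let $g$ be bounded on $\mathbb R^{q+d}$, with spectrum in $\{|\vartheta|\le\lambda,\ a\le|\zeta|\le b\}$. There is a bounded field $v$, with spectrum in $\{|\vartheta|\le2\lambda,\ a/2\le|\zeta|\le2b\}$, such that*
$$\nabla\cdot v=g,\qquad\|\nabla v\|_\infty\le C(d,q)\frac N{\log N}\|g\|_\infty.$$

*Proof.* First let $g$ depend only on $x$, and normalize $a=1$ and $\|g\|_\infty=1$. For an integer $h\ge2$, write
$$g=\sum_{m=0}^{\lceil N/h\rceil}g_m,\qquad g_m=(S_{mh}-S_{(m-1)h})g.$$
The $g_m$ are uniformly bounded. Their spectra lie in that of $g$ and in $\{2^{(m-1)h}\le|\zeta|\le2^{mh+1}\}$. Put $\Lambda=2^{h+1}$ and $R=4p+3$.

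Construct $v_m$ recursively by applying Lemma 4.2, after rescaling, to $g_m$ and
$$G_m=\nabla(v_{m-R}+v_{m-2R}+\cdots).$$
Terms with negative index are zero. The spectrum of $v_m$ lies in $\{1/2\le|\zeta|\le\min\{2b,2^{mh+2}\}\}$. Thus $\|\nabla G_m\|_\infty\lesssim2^{(m-R)h}\|G_m\|_\infty$. By the choice of $R$,
$$\|G_m:\nabla v_m\|_\infty\lesssim\|G_m\|_\infty+\Lambda^{2p+1}2^{-(m-1)h}\|\nabla G_m\|_\infty\lesssim\|G_m\|_\infty.$$

Expanding $|G_m+\nabla v_m|^2$ gives
$$\|G_{m+R}\|_\infty^2\le\|G_m\|_\infty^2+2C\|G_m\|_\infty+C^2\Lambda^{2p}.$$
By induction, the norm after $j$ steps in one residue class modulo $R$ is at most $C(2j+\Lambda^{2p})$. Summing over the $R$ classes, we find that $v=\sum_mv_m$ satisfies
$$\|\nabla v\|_\infty\lesssim N/h+2^{2ph}.$$
The choice $h=\max\{2,\lfloor(\log_2N)/(4p)\rfloor\}$ gives the claim.

For general $g$, let $\psi$ be the Schwartz function on $\mathbb R^q$ with $\hat\psi(\vartheta)=\chi(|\vartheta|)$. Poisson summation gives the sampling formula
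$$g(\theta,x)=\sum_{n\in\mathbb Z^q}\psi(\lambda\theta-n)\,g(n/\lambda,x).$$
Solve the equation for each $g(n/\lambda,\cdot)$ and add the solutions with the same weights. The sum of the absolute values of the weights is uniformly bounded. ∎

### 4.2. Parametric Flux Fields on a Bounded Domain

Put $\omega=1+\frac12\min\{s,1\}$ and $N_i=\lceil\omega^i\rceil$. We use only indices $i\ge i_*$, with $i_*$ so large that $4\le N_i<N_{i+1}\le2N_i$ for all of them. For $f\in\mathcal H^{\beta,s}$, extended as in Lemma 2.2, put
$$f^{(i)}=S_{N_i}f-(S_{N_i}f)_\Omega.$$
These functions converge uniformly to $f-f_\Omega$, at the rate $2^{-sN_i}$. For $\|f\|_{\beta,s}\lesssim1$, the usual convolution estimates give
$$\|f^{(i)}\|_{\beta,s}\lesssim1,\qquad\|\nabla f^{(i)}\|_{\beta,s}\lesssim2^{N_i},\qquad\|\nabla f^{(i)}\|_\infty\lesssim2^{(1-s)_+N_i}.\tag{4.2}$$

**Proposition 4.4.** *Let $\|f\|_{\beta,s}\lesssim1$. There are tangential fields $w_i$ with $\nabla\cdot w_i=f^{(i+1)}-f^{(i)}$ and*
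$$\|w_i\|_\infty\lesssim N_i2^{-(s+1)N_i},\qquad\|w_i\|_{\beta,s}\lesssim N_i2^{-N_i},\tag{4.3}$$
$$\sum_i|\nabla w_i|^x_{s,r}\lesssim1,\qquad\sum_i|\nabla w_i|^\theta_{\beta,r}\lesssim L_*(r).\tag{4.4}$$

*Proof. Step 1: construction on the whole space.* Write $f=\sum_nF_n$ as in Lemma 2.2 and put $n^-=n-\lceil\sqrt n\rceil$. We solve
$$\nabla\cdot v_{i,n}=(S_{N_{i+1}}-S_{N_i})F_n=\sum_{N_i<j\le\min\{N_{i+1},n\}}P_jF_n,\qquad n>N_i.$$
The scales $j\le n^-$ are treated by Proposition 4.3. The top scales are treated linearly, which prevents any loss in $x$.

If $N_i<n^-$, apply Proposition 4.3 to $(S_{\min\{N_{i+1},n^-\}}-S_{N_i})F_n$. This gives a field $a_{i,n}$ with
$$\|\nabla a_{i,n}\|_\infty\lesssim2^{-ns}N_i/\log N_i$$
and spatial spectrum in $\{2^{N_i-1}\le|\zeta|\le2^{n^-+2}\}$. Otherwise put $a_{i,n}=0$.

For $\max\{N_i,n^-\}<j\le\min\{N_{i+1},n\}$, put $b_{j,n}=\nabla\Delta^{-1}P_jF_n$, so that $\|\nabla b_{j,n}\|_\infty\lesssim2^{-ns}$. Such indices $j$ exist only if $n\lesssim N_i$. Hence there are $O(\sqrt{N_i})$ of them.

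Let $v_{i,n}=a_{i,n}+\sum_jb_{j,n}$. Its spectrum lies in $\{|\vartheta|\le2\lambda_n,\ 2^{N_i-1}\le|\zeta|\le2^{n+2}\}$. By the reverse Bernstein inequality and the preceding bounds,
$$2^{N_i}\|v_{i,n}\|_\infty\lesssim\|\nabla v_{i,n}\|_\infty\lesssim2^{-ns}N_i/\log N_i.$$
The sum $v_i=\sum_{n>N_i}v_{i,n}$ satisfies $\nabla\cdot v_i=(S_{N_{i+1}}-S_{N_i})f$.

*Step 2: estimates on the whole space.* Recall that $2^{-ns}=\lambda_n^{-\beta}$. Applying (2.6) and (2.7) in each variable shows that $v_i$ satisfies (4.3) and that $\|\nabla v_i\|_{\beta,s}\lesssim N_i$.

Geometric growth of the $N_i$ gives $\sum_{N_i<n}N_i/\log N_i\lesssim L_*(1/\lambda_n)$. Therefore
$$\sum_i|\nabla v_i|^\theta_{\beta,r}\lesssim\sum_n\epsilon_\beta(\lambda_n,r)L_*(1/\lambda_n)\lesssim L_*(r).$$
In the spatial variable we estimate the $a_{i,n}$ and the $b_{j,n}$ separately:
$$\sum_i|\nabla v_i|^x_{s,r}\lesssim\sum_nn\,2^{-s\sqrt n}+\sum_j\epsilon_s(2^j,r)\sum_{n\ge j}2^{(j-n)s}\lesssim1.$$
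So the $v_i$ also satisfy (4.4).

*Step 3: the boundary condition.* Cover $\partial\Omega$ by finitely many cylinders. In the $j$-th cylinder, choose orthonormal coordinates in which $\Omega$ is given by $x_d>\gamma_j(x')$, with $\gamma_j\in C^{s+2}$. Let $z_j$ be the unit vector in the $x_d$ direction, and put
$$\pi_j(x)=(x',\gamma_j(x')),\qquad n_j(x)=(-\nabla\gamma_j(x'),1).$$
Choose smooth $\psi_j$, compactly supported in the cylinders, with $\sum_j\psi_j=1$ on $\partial\Omega$. Define
$$Zv=\sum_j\psi_j\,\big(n_j\cdot(v\circ\pi_j)\big)\,z_j.$$
Since $\eta=-n_j/|n_j|$, we have $Zv\cdot\eta=v\cdot\eta$ on $\partial\Omega$. The bracket is constant in the direction $z_j$, so
$$\nabla\cdot Zv=\sum_j(z_j\cdot\nabla\psi_j)\,\big(n_j\cdot(v\circ\pi_j)\big).$$
This expression contains no derivative of $v$. Put
$$w_i=v_i-Zv_i+\mathcal N(\nabla\cdot Zv_i).$$
This field is tangential, and its divergence differs from that of $v_i$ by a function of $\theta$. By the divergence theorem, $\nabla\cdot w_i=f^{(i+1)}-f^{(i)}$.

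The coefficients of $Z$ and $\nabla\cdot Z$ are $C^{s+1}$ and independent of $\theta$. Hence $Zv_i$ and $h_i=\nabla\cdot Zv_i$ satisfy (4.3), and $\|\nabla h_i\|_{\beta,s}\lesssim N_i$. By (2.3) and (2.4), the $Zv_i$ satisfy (4.4). By (3.1) and (3.2), $\mathcal Nh_i$ satisfies (4.3), and
$$\|\nabla\mathcal Nh_i\|_{\beta,s}\lesssim N_i2^{-(1-\alpha)N_i}.$$
This is summable in $i$, which completes the proof. ∎

**Theorem 4.5 (Flux fields of optimal regularity).** *Let $w$ be the Beckmann flux. For every $\varepsilon>0$ there is a flux field $v\in\mathcal H^{\beta,s+1}$ with*
$$\|v-w\|_\infty\le\varepsilon,\qquad|\nabla v|^\theta_{\beta,r}\le C_\varepsilon L_*(r)\quad(0<r\le1).$$

*Proof.* Apply Proposition 4.4 to $f=\rho_\nu-\rho_\mu$ and put $v=\mathcal Nf^{(i_0)}+\sum_{i\ge i_0}w_i$. The series converges in the spatial $C^1$ norm, so $v$ is a flux field. Its regularity follows from (3.2) and (4.2)–(4.4). Finally,
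$$v-w=\mathcal N(f^{(i_0)}-f)+\sum_{i\ge i_0}w_i$$
tends to zero uniformly as $i_0\to\infty$. ∎

## 5. Regular Transport Maps along a Smoothing Probability Path

Along the linear path, the flux is divided by a $C^s$ density, so the vector field does not retain the derivative gained by the flux. We avoid this by using each $w_i$ while the density is still smooth at a corresponding scale. The following is our main result.

**Theorem 5.1 (Optimal regularity of parametric flows).** *Under Assumptions 2.1 there are a probability path $\rho_t\ge\kappa/2$ from $\rho_\nu$ to $\rho_\mu$ and a tangential vector field $\xi\in C^\infty([0,1];\mathcal H^{\beta,s})$ with the following properties.*

(i) *For each $\theta$, the field $\xi$ generates a unique flow of diffeomorphisms $\Phi_t$ of $\overline\Omega$, which pushes $\nu_\theta$ along $\rho_t$. In particular, $\Phi_1$ is a transport family.*

(ii) *The flow maps satisfy $\|\Phi_t\|_{\min\{\beta,s+1\},\,s+1}\le C$.*

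(iii) *Their Jacobians satisfy*

- (a) *$|\nabla\Phi_t|_{\beta,r}\le CL_*(r)$ for all $0<r\le1$, if $s>1$ and $\beta\le s$;*
- (b) *$\|\nabla\Phi_t\|_{C^s(D)}\le C$, if $\beta>\max\{1,s\}$;*
- (c) *$\|\nabla\Phi_t\|_{\beta s,\,s}\le C$, if $\beta,s<1$.*

*The inverse maps satisfy the same bounds. The constant $C$ depends only on $\Omega,\Theta,\beta,s,\kappa$ and the norms in A3).*

*Proof.* We first transport the uniform density $|\Omega|^{-1}\ge\kappa$ to a density $\rho\in\{\rho_\nu,\rho_\mu\}$. Apply Proposition 4.4 to $f=\rho$. The probability densities $\rho^{(i)}=|\Omega|^{-1}+f^{(i)}$, for large $i$, converge uniformly to $\rho$. Choose $i_0\geq i_*$, depending only on the quantities in the statement, such that $\rho^{(i)}\ge\kappa/2$ for $i\ge i_0$.

For the initial step, redefine
$$\rho^{(i_0-1)}=|\Omega|^{-1},\qquad w_{i_0-1}=\mathcal Nf^{(i_0)}.$$
By (3.2) and (4.2), this field and its gradient are bounded in $\mathcal H^{\beta,s}$. We now have $\nabla\cdot w_i=\rho^{(i+1)}-\rho^{(i)}$ for all $i\ge i_0-1$.

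Divide $[0,1)$ into consecutive intervals $I_i$ of length $2^{i_0-2-i}$, $i\ge i_0-1$. Let $\varphi_i:I_i\to[0,1]$ be rescaled copies of one smooth nondecreasing function, equal to $0$ near the left end and to $1$ near the right end. For $t\in I_i$ put
$$\rho_t=(1-\varphi_i(t))\rho^{(i)}+\varphi_i(t)\rho^{(i+1)},\qquad\xi_t=-\dot\varphi_i(t)\,\frac{w_i}{\rho_t}.$$
Then $\partial_t\rho_t+\nabla\cdot(\rho_t\xi_t)=0$. By (4.2), both $\rho_t$ and $1/\rho_t$ are bounded in $\mathcal H^{\beta,s}$. Hence, for $t\in I_i$,
$$\|\partial_t^j\xi_t\|_{\beta,s}\le C_j2^{i(j+1)}N_i2^{-N_i}.$$
For each $j$ this tends to zero as $i\to\infty$. Setting $\xi_1=0$ and $\rho_1=\rho$, we obtain $\xi\in C^\infty([0,1];\mathcal H^{\beta,s})$, vanishing to infinite order at both ends.

To verify (2.8), write
$$\nabla\xi_t=-\dot\varphi_i\Big(\frac{\nabla w_i}{\rho_t}-\frac{w_i\otimes\nabla\rho_t}{\rho_t^2}\Big),\qquad\int_{I_i}\dot\varphi_i\,dt=1.$$
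The first term satisfies the required bounds by (2.3) and (4.4). For the second, (2.2), (4.2) and (4.3) give
$$\|w_i\otimes\nabla\rho_t\|_{\beta,s}\lesssim N_i2^{-N_i+(1-s)_+N_{i+1}}+N_i2^{-(s+1)N_i+N_{i+1}}.$$
We have $N_{i+1}\le\omega N_i+1$, $\omega(1-s)_+<1$ and $\omega<s+1$. The right-hand side is therefore summable, and (2.8) holds.

For $t<1$, Liouville's formula shows that the flow pushes the uniform density to $\rho_t$. The maps and the densities converge uniformly as $t\to1$, so this also holds at $t=1$.

Finally, run the construction for $\rho_\nu$ backwards on $[0,\frac12]$ and the construction for $\rho_\mu$ forwards on $[\frac12,1]$. The resulting field is smooth in time and satisfies (2.8). Proposition 2.4 gives the remaining assertions. ∎

For $\beta=s$, Lemma 2.2(ii) gives the following statement in the setting of [12, Theorem 4.5].

**Corollary 5.2.** *Let $k\ge1$ and $\rho_\nu,\rho_\mu\in C^{k,\alpha}(D)$, and assume A1) and A2). There is a transport vector field $\xi\in C^{k,\alpha}([0,1]\times D)$ whose flow maps lie in $C^{k,\alpha}(D)$ and are $C^{k+1,\alpha}$ in $x$, uniformly in $t$ and $\theta$. Moreover, $\nabla\Phi_t\in C^k(D)$ and*
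$$\operatorname{osc}(\partial^k\nabla\Phi_t;r)\lesssim r^\alpha L_*(r).$$

## 6. Examples: Optimality of the Regularity Results

In this section $\nu$ is uniform. After translation, $0\in\Theta$ and $0\in\Omega$. The densities depend on $\theta$ only through $t=\theta_1$, and we write $T_t$ for $T_{te_1}$. Constants may depend on the map or field under consideration.

### 6.1. The Exponents

**Theorem 6.1.** *For each statement below there is $\rho_\mu$, satisfying A2) and A3), such that the statement holds for every transport family $T$ and every non-integer $\tau>0$.*

(i) *If $T_0\in C^\tau(\overline\Omega)$, then $\tau\le s+1$.*

(ii) *If $\sup_x\|T(\cdot,x)\|_{C^\tau}<\infty$, then $\tau\le\min\{\beta,s+1\}$. For $\beta>s+1$, the density can be chosen affine in $\theta$.*

(iii) *If all $T_\theta$ are $C^1$ and $\sup_x\|\nabla T(\cdot,x)\|_{C^\tau}<\infty$, then $\tau\le s$ in regime (b), and $\tau\le\beta s$ in regime (c).*

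*Proof.* We force mass to cross a sphere on which the density is singular. Let $\phi(x)=r_0^2-|x|^2$, where $\overline{B(0,r_0)}\subset\Omega$. Choose a small nonzero $b\in C_c^\infty(\Omega\setminus\{\phi=0\})$ with $\int b=0$ and $\phi b\ge0$. Put
$$\rho_\mu(t,x)=c\big(1+\phi(x)_+^s\big)+a(t)b(x),$$
where $c$ normalizes the mass and $a(t)$ is either $t$ or $t_+^\beta$.

For small $h>0$, the mass of $\{\phi>0\}$ increases by $c_1a(h)$ between $t=0$ and $t=h$, with $c_1>0$. The mass of $\{0<\phi\le z\}$ is $O(z)$. Hence there are $c_2>0$ and points $x_h$ with
$$\phi(T_0(x_h))\le0,\qquad\phi(T_h(x_h))\ge c_2a(h).\tag{6.1}$$
By uniform continuity of $T$, both values tend to zero with $h$.

Suppose that $a(t)=t$ and that $T$ is uniformly $C^\tau$ in $t$ for some $\tau>1$. Then $\partial_tT$ is jointly continuous, and any limit point $x_*$ of the $x_h$ as $h\to0$ satisfies
$$\phi(T_0(x_*))=0,\qquad\partial_t\phi(T_t(x_*))\big|_{t=0}\ge c_2.\tag{6.2}$$

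(i) If $\tau>s+1$, then (2.1) implies $\rho_\mu(0,\cdot)\in C^{\tau-1}$, which is false.

(ii) For $\beta\le s+1$ take $a(t)=t_+^\beta$. Then
$$\int\phi(T_t)\,d\nu=\text{const}+t_+^\beta\int\phi b\,dx,$$
and the last integral is positive. So $\tau\le\beta$.

For $\beta>s+1$ take $a(t)=t$, and suppose that $\tau>s+1$. By (6.2), there are $\delta>0$ and a neighborhood $B$ of $x_*$ such that $\partial_t\phi(T_t(x))\ge c_2/2$ on $[-2\delta,2\delta]\times B$.

The map $(t,x)\mapsto(t,T_t(x))$ is a homeomorphism. We can therefore choose a smooth $\psi(t,y)\ge0$, positive at $(0,T_0(x_*))$, with support in the image of $(-\delta,\delta)\times B$. We take the support so small that $y$ stays away from $\partial\Omega$, from $\operatorname{supp}b$ and from $0$.

Consider the image of the measure $\psi\rho_\mu\,dt\,dy$ under $(t,y)\mapsto\phi(y)$. In polar coordinates, its density is seen to be $(1+z_+^s)A(z)$, with $A$ smooth and $A(0)>0$. By the transport property, the same measure is the $\nu$-integral over $x\in B$ of the images of
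$$\psi(t,T_t(x))\,dt\qquad\text{under}\qquad t\mapsto\phi(T_t(x)).$$
These maps are uniformly $C^\tau$ and have derivative at least $c_2/2$. So the images have densities bounded in $C^{\tau-1}(\mathbb R)$. It follows that $z_+^s$ is $C^{\tau-1}$ near $0$, a contradiction.

(iii) Take $a(t)=t$ in regime (b) and $a(t)=t_+^\beta$ in regime (c).

First let $s<1$. For small $h$, both image points in (6.1) lie outside $\operatorname{supp}b$. By (2.1), $|\det\nabla T_t(x_h)|$ changes by at least a constant times $a(h)^s$ between $t=0$ and $t=h$. This gives both bounds.

It remains to treat regime (b) with $s>1$. Suppose that $\tau>s$. The mean of $T_t$ is affine in $t$, and the differences $T_t(x)-T_t(y)$ are path integrals of $\nabla T_t$. So $T$ is uniformly $C^\tau$ in $t$. By (6.2), $z=\phi(T_t(x_*))$ is a $C^\tau$ coordinate near $t=0$. By (2.1), $1+z_+^s$ is a $C^\tau$ function of $t$, and hence of $z$. This is again a contradiction. ∎

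### 6.2. The Logarithmic Factors

**Lemma 6.2.** *For every even $m\ge2$ there is $g_m\in C_c^\infty(\Omega)$ with*
$$\int g_m\,dx=0,\qquad\|\nabla^jg_m\|_\infty\le C_jm^{jm}\quad(j\ge0),\tag{6.3}$$
*such that every $v\in C^1(\overline\Omega;\mathbb R^d)$ with $\|\nabla\cdot v-g_m\|_\infty\le\frac14$ satisfies $\|\nabla v\|_\infty\ge m/(d+4)$.*

*Proof.* After a dilation, we may assume $[-1,4]^d\subset\Omega$. Let $\iota(j)=1$ for odd $j$ and $\iota(j)=2$ for even $j$. Define
$$A_0=[0,1)^d,\qquad A_j=\{x\in A_{j-1}:\lfloor m^jx_{\iota(j)}\rfloor\text{ is even}\}\quad(1\le j\le m).$$
Write $\langle\cdot\rangle_j$ for the mean over $A_j$. Each $A_j$ is a union of grid cubes of side $m^{-j}$ and has half the volume of $A_{j-1}$.

Let $g=3(-1)^{j+1}$ on $A_j\setminus A_{j+1}$ for $0\le j<m$. Let $g=(-1)^{m+1}$ on $A_m$ and $g=0$ elsewhere. Downward induction gives $\langle g\rangle_j=(-1)^{j+1}$.

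Mollify $g$ at scale $\delta m^{-m}$. This changes $g$ on a fraction at most $2d\delta$ of each smallest cube. For small $\delta=\delta(d)$, all the means therefore change by at most $\frac14$. Subtract from the mollified function its translate by $2e_1$. The result $g_m$ satisfies (6.3).

Let $v$ be as in the statement and put $M=\|\nabla v\|_\infty$. For odd $j$,
$$\langle\nabla\cdot v\rangle_j-\langle\nabla\cdot v\rangle_{j-1}\ge1.$$
In each grid cube $Q\subset A_{j-1}$ of side $m^{1-j}$, the set $Q\setminus A_j$ is the translate of $Q\cap A_j$ by $m^{-j}e_{\iota(j)}$. For $i\ne\iota(j)$, integrate
$$\partial_i\big(v_i(x)-v_i(x+m^{-j}e_{\iota(j)})\big)$$
along the segments in direction $e_i$ that make up $Q\cap A_j$. They have length $m^{1-j}$, and each integral has modulus at most $2Mm^{-j}$. Thus
$$\big|\langle\partial_iv_i\rangle_j-\langle\partial_iv_i\rangle_{j-1}\big|\le M/m\qquad(i\ne\iota(j)).$$
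The increment of $\langle\partial_1v_1\rangle_j$ is therefore at least $1-(d-1)M/m$ for odd $j$, and at least $-M/m$ for even $j$. Summing over $j$ gives $2M\ge m/2-dM/2$. ∎

**Theorem 6.3.** *Let $\beta,s>0$ be any non-integers. There is a sequence $h_m\to0$, indexed by the even integers, with the following properties.*

(i) *For some $\rho_\mu$ satisfying A2) and A3), every flux field $v$ and every transport family $T$ in $C^l(\overline\Theta;C^1(\overline\Omega))$ satisfy, for large $m$,*
$$|\nabla v|^\theta_{\beta,h_m}\gtrsim L_*(h_m),\qquad|\nabla T|^\theta_{\beta,h_m}\gtrsim L_*(h_m).$$

(ii) *For some $\rho_\mu$ satisfying A2) and A3), the Beckmann flux satisfies $|\nabla w|^\theta_{\beta,h_m}\gtrsim L(h_m)$ for large $m$.*

*Proof.* Fix $K\ge2$ with $K\beta\ge s+2$, and put $h_m=m^{-Km}$. Then $L_*(h_m)$ is comparable to $m$, and $L(h_m)$ to $m\log m$. Choose $\varphi\in C_c^\infty((\frac12,2))$ with $\varphi^{(l)}(1)=1$, and let
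$$F(t,x)=\sum_{m\ge m_0,\ m\text{ even}}h_m^\beta\,\varphi(t/h_m)\,g_m(x),\qquad\rho_\mu=\frac{1-F}{|\Omega|}.$$
The terms have disjoint supports in $t$ and uniformly bounded $C^\beta$ norms in $t$. By (6.3) and the choice of $K$, their spatial $C^s$ norms are bounded too. Hence $F\in\mathcal H^{\beta,s}$. For large $m_0$ we have $|F|\le\frac12$, so A2) and A3) hold. Below we write $h=h_m$.

(i) Take the $g_m$ of Lemma 6.2. For a flux field $v$, the difference $\partial_t^lv|_{t=h}-\partial_t^lv|_{t=0}$ has divergence $|\Omega|^{-1}h^{\beta-l}g_m$. The lemma gives the first bound.

For a transport family, put $R_t=T_t\circ T_0^{-1}$. Since $\mu_0$ is uniform and $R_0=\mathrm{id}$,
$$\det\nabla R_t=\frac1{1-F(t,R_t)}.\tag{6.4}$$
Let $V=\partial_t^lR_t|_{t=h}-\partial_t^lR_t|_{t=0}$. It suffices to show $\|\nabla V\|_\infty\gtrsim mh^{\beta-l}$, so we may assume $\|\nabla V\|_\infty\le mh^{\beta-l}$. We claim that, uniformly as $m\to\infty$,
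$$\nabla\cdot V=h^{\beta-l}\big(g_m+o(1)\big).\tag{6.5}$$
Lemma 6.2, applied to $h^{l-\beta}V$, then gives the result.

*The case $l=0$.* Here $V=R_h-\mathrm{id}$. Its mean is $O(h^\beta)$ by the transport property, so $\|V\|_\infty\lesssim mh^\beta$. Hence
$$g_m(R_h)=g_m+O(m^{m+1}h^\beta)=g_m+o(1).$$
At $t=h$, equation (6.4) reads $1+\nabla\cdot V=1+h^\beta g_m(R_h)+O(m^2h^{2\beta})$. This proves (6.5).

*The case $l\ge1$.* Differentiate (6.4) $l$ times in $t$. The left side gives $\operatorname{cof}\nabla R_t:\partial_t^l\nabla R_t$, plus terms that are uniformly Lipschitz in $t$. As $\operatorname{cof}\nabla R_t=I+O(t)$, its increment between $0$ and $h$ is $\nabla\cdot V+O(h)$.

The right side of (6.4) equals $1$ for $t\le0$, so its $l$-th derivative vanishes at $0$. Near $t=h$,
$$F(t,R_t)=h^\beta\varphi(t/h)\,g_m(R_t),\qquad\partial_t^j[g_m(R_t)]=O(m^{jm})\quad(j\le l).$$
Since $hm^m\to0$, the $l$-th derivative of the right side at $t=h$ is
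$$h^{\beta-l}\big(g_m(R_h)+O(hm^m)+O(h^\beta)\big).$$
Finally, $g_m(R_h)=g_m+O(hm^m)$ and $h=o(h^{\beta-l})$. This proves (6.5).

(ii) Use instead $g_m=\Delta u_m$, where
$$u_m(x)=x_1x_2\sum_{j=j_0}^{\lfloor m\log_2m\rfloor}\chi(2^j|x|)$$
and $j_0$ is so large that $u_m\in C_c^\infty(\Omega)$. As $x_1x_2$ is harmonic, the Laplacians of the summands are supported in disjoint dyadic shells. Scaling then gives (6.3). We have $\mathcal Ng_m=\nabla u_m$, so
$$\partial_t^l\nabla w|_{t=h}-\partial_t^l\nabla w|_{t=0}=|\Omega|^{-1}h^{\beta-l}\nabla^2u_m.$$
The claim follows from $\partial_1\partial_2u_m(0)=\lfloor m\log_2m\rfloor-j_0+1$. ∎

## 7. Conclusion

For positive densities on a bounded regular domain, we have determined the best Hölder regularity of parametric flux fields, invertible transport maps and their spatial derivatives, at all non-integer orders. One flow attains all the optimal bounds for maps at once. Beckmann's flux has the optimal exponents, but in the worst case its gradient misses the optimal modulus by a factor $\log\log(1/r)$.

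This improves the neural approximation rates in [12]. For $k\ge2$ and $m\le k$, a $C^{k,\alpha}$ field on an $n$-dimensional cube can be approximated in $C^m$ with error $O(K^{-(k+\alpha-m)})$ by ReQU networks with $O(K^n)$ nonzero weights [3, Theorem 2]. After extension, this applies to the fields of Theorem 3.2(ii) and Corollary 5.2 with the full order $k$ in place of $\lfloor k/2\rfloor$.

We have not treated integer orders, densities that vanish, or unbounded domains.
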